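# Tuning MPC Policies While Learning the Model: A Short Convergence Proof under Projection and Sard Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model predictive controller can be tuned by stochastic gradient steps while the plant is identified by least squares. Zuliani, Balta and Lygeros analyze such a scheme through differential inclusions. We give a short direct proof that, almost surely, the expected cost converges and every limit point of the parameters is critical. Its core is one squared-distance inequality, applied at two points. Besides the six assumptions listed in their theorem, we need a Sard condition and a condition on the projections. The latter is automatic for convex design sets and unnecessary for product sets. The original argument relies on both conditions, and we show by examples that the theorem is false if either is deleted.

## I. Introduction

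The closed-loop performance of model predictive control (MPC) depends on the cost and the prediction model inside the controller. Both can be tuned by differentiating through the MPC problem [2], [3]. Zuliani, Balta and Lygeros [1] combine this tuning with recursive identification, projecting the prediction model onto a shrinking confidence ellipsoid. Their main result [1, Theorem 2] asserts convergence to a critical point with arbitrarily high confidence. The notion of convergence is that of Davis et al. [4]: the cost converges and all limit points are critical.

The proof in [1] uses a self-normalized concentration bound, a perturbation estimate for projections, and an interchange theorem for conservative Jacobians [5] to reach the hypotheses of [4]. The dynamical part of the work is left to [4]. There, in the tradition of [6], the iterates are interpolated, their limit curves are shown to solve a differential inclusion, and a Lyapunov argument is transferred back to the sequence.

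An older line of work stays in discrete time. The closest precedent for our proof is that of Ermoliev and Norkin [7], who treat semismooth objectives on a fixed feasible set by the method of Nurminskii [8]. We take from them the use of exit times, the final level-crossing argument, and the two-part form of the conclusion. Semismoothness of definable functions is due to [9], [10], and its preservation under expectations to [11].

This paper makes two contributions.

i) We derive the convergence theorem from the classical squared-distance inequality of the convex subgradient method, which survives the motion of the feasible sets. Centered at a point in a descent direction, it shows that the iterates leave a small ball quickly. Centered at the center of the ball, it shows that they cannot do so without lowering the cost. No limit curves or general stochastic approximation theorems are used, and the model error need not be summable. The result holds with probability one.

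ii) We show that the theorem of [1], read with only the six assumptions it lists, is false. Our proof therefore uses two further conditions, Assumptions P and S below, on which the argument of [1] also relies. Neither can be deleted. We do not know whether one clause of Assumption P is necessary. That clause matters only for design sets that are neither convex nor products.

Sections II–IV recall the tools, the problem and the algorithm. Section V states the theorem, which is proved in Appendix A. Section VI treats two special cases, and Section VII gives the counterexamples.

*Notation:* We write $\|x\|_A^2=x^\top Ax$. For a closed set $Y$, $\Pi_Y[q]$ is any point of $Y$ nearest to $q$, and $N_Y$ is the limiting normal cone. The standard basis vectors are $e_i$.

## II. Preliminaries

*Definable* refers to a fixed o-minimal structure, for example the semialgebraic sets. A *conservative Jacobian* of a locally Lipschitz map $H$ is a locally bounded map $\mathcal J_H$, with nonempty values and closed graph, such that along every absolutely continuous curve, for almost every $s$,

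$$\tfrac{d}{ds}H(p(s))=V\dot p(s)\quad\text{for all }V\in\mathcal J_H(p(s)).\tag{1}$$

We use the following standard facts.

**(F1)** The Clarke Jacobian of a locally Lipschitz definable map is definable and conservative. Both properties are preserved by the chain rule and by taking convex hulls [4], [12].

**(F2)** Definable sets are Borel, and definable set-valued maps have definable selections. A definable function of one variable is $C^1$ and monotone on each of finitely many intervals that cover its domain up to a finite set. Its derivative is definable [13].

**(F3)** Let $Y$ be closed and $p\in Y$. The following hold [14, 6.6, 6.16, 6.26, 6.28, 8.53].

- $N_Y$ has closed graph, and $q-p\in N_Y(p)$ whenever $p=\Pi_Y[q]$.
- Vectors in $N_Y(p)$ of norm at most one are Clarke gradients of $\operatorname{dist}(\cdot,Y)$ at $p$.
- If $\langle\nu,d\rangle\le0$ for all $\nu\in N_Y(p)$, then $d=\lim(z_i-p)/t_i$ for some $z_i\in Y$ and $t_i\downarrow0$.

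## III. Problem formulation

For $t=0,\dots,T-1$, the closed loop is

$$x_{t+1}=f(x_t,u_t,\theta)+w_t,\qquad y_t=\operatorname{MPC}(x_t,y_{t-1},p),\qquad u_t=\pi(x_t,y_t,p).\tag{2}$$

Here $f(x,u,\vartheta)=\phi(x,u)^\top\vartheta+\varphi(x,u)$, and $\theta$ is unknown. The design parameter $p=(\tilde p,\tilde\theta)\in\mathcal P$ includes the prediction model $\tilde\theta$. With $v=(w,x_0,y_{-1})$ and a polyhedral state constraint set $\mathcal X$, the objective is

$$F(p)=\mathbb E\,\bar{\mathcal C}(p,v),\qquad \bar{\mathcal C}(p,v)=\mathcal C(x,u,p)+c_3\sum_{t=0}^T\operatorname{dist}(x_t,\mathcal X).\tag{3}$$

The algorithm forces $\tilde\theta$ toward $\theta$. As in [1], criticality is therefore understood relative to

$$\mathcal Y=\{p\in\mathcal P:\tilde\theta=\theta\}.$$

We make explicit some conventions left implicit in [1]. The set $\mathcal P$ is closed and $\mathcal Y$ is nonempty. The vector $v$ is bounded, and $w$ is independent of $(x_0,y_{-1})$. Iteration $k\ge1$ runs (2) with parameter $p^k$ and a copy $v^k$ of $v$ that is independent of the history $\mathcal F_k$. All choices made by the algorithm are measurable functions of the data seen so far.

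## IV. The method

### A. Learning the model

Let $\psi_t^j=\phi(x_t^j,u_t^j)$, and fix $\lambda>0$, $\delta\in(0,1)$ and an initial guess $\theta^0$. The least-squares estimate is given by

$$A^k=\lambda I+\sum_{j\le k}\sum_t\psi_t^j\psi_t^{j\top},\qquad A^k\theta^k=\lambda\theta^0+\sum_{j\le k}\sum_t\psi_t^j\big(x_{t+1}^j-\varphi(x_t^j,u_t^j)\big).$$

**Assumption 1.** The $w_t^k$ are i.i.d., bounded and componentwise $R$-sub-Gaussian. In particular, they are centered, and they vanish if $R=0$. Also, $\|\theta\|\le S$ with $S>0$.

**Assumption 2.** There is $\gamma>0$ such that $\sum_t\psi_t^k\psi_t^{k\top}\succeq\gamma I$ for all $k$.

The confidence set is $\Theta^k=\{\vartheta:\|\vartheta-\theta^k\|_{A^k}\le c_k\}$, where

$$c_k=R\sqrt{\log\det(A^k/\lambda)-2\log\delta}+\sqrt\lambda\,S.$$

**Lemma 1.** *Under Assumptions 1 and 2, if the $\psi_t^k$ are uniformly bounded, then almost surely $\theta\in\Theta^k$ for all large $k$, and $\operatorname{diam}\Theta^k\to0$.*

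*Proof.* We have $A^k\succeq\gamma kI$ and

$$A^k(\theta^k-\theta)=\lambda(\theta^0-\theta)+\mu^k,\qquad\mu^k=\sum_{j\le k}\sum_t\psi_t^jw_t^j.\tag{4}$$

The martingale $\mu^k$ has increments bounded by some $L$. By the maximal Azuma–Hoeffding inequality, a given coordinate exceeds $a$ in modulus by time $n$ with probability at most $2e^{-a^2/(2nL^2)}$. Take $n=2^j$ and $a=2L\sqrt{n\log j}$. Borel–Cantelli gives $\mu^k=O(\sqrt{k\log\log k})$, hence $\|\theta^k-\theta\|_{A^k}=O(\sqrt{\log\log k})$.

If $R>0$, then $c_k$ has exact order $\sqrt{\log k}$. If $R=0$, then $c_k$ is a positive constant, while $\mu^k=0$ and $\|\theta^k-\theta\|_{A^k}\to0$. In both cases $\theta\in\Theta^k$ eventually, and $\operatorname{diam}\Theta^k\le2c_k/\sqrt{\gamma k}\to0$. ∎

### B. Computing sensitivities

Backpropagation applies the chain rule to (2) and (3) along the observed trajectory. Let $\mathcal J(p,v,\vartheta)$ be the set of its possible outputs when $f(\cdot,\cdot,\vartheta)$ is differentiated in place of the true dynamics.

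Each map is differentiated with a definable conservative Jacobian, and its partial blocks are taken from one matrix. For $f$, one uses either the Clarke Jacobian or the linear combination induced by such a Jacobian of $(\phi,\varphi)$.

### C. The complete algorithm

Starting from $p^1\in\mathcal P$, the update is

$$p^{k+1}=\Pi_{\mathcal Y^k}[p^k-\alpha_kJ^k],\qquad J^k\in\mathcal J(p^k,v^k,\theta^k),\qquad\mathcal Y^k=\{p\in\mathcal P:\tilde\theta\in\Theta^k\}.\tag{5}$$

If $\mathcal Y^k$ is empty, we set $p^{k+1}=p^k$. This never occurs on the event considered in [1], where $\theta\in\Theta^k$ for all $k$.

## V. Convergence analysis

The remaining hypotheses listed in [1, Theorem 2] are as follows.

**Assumption 3.** The maps $\mathcal C$, $\operatorname{MPC}$, $\pi$, $\phi$ and $\varphi$ are locally Lipschitz and definable.

**Assumption 4.** $\mathcal P$ is definable.

**Assumption 5.** $\mathcal P$ is bounded.

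**Assumption 6.** $\alpha_k>0$, $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$.

In [1], Assumption 3 is imposed on $f(\cdot,\cdot,\vartheta)$ for $\vartheta\in\Theta^k$. This is equivalent, because $f$ is affine in $\vartheta$ and $\Theta^k$ has interior.

These assumptions bound all trajectories by a deterministic constant, so Lemma 1 applies. By (4), $\theta^k$ is also uniformly bounded, and hence so is $J^k$.

Put $D(p,v)=\operatorname{conv}\mathcal J(p,v,\theta)$. By (F1), $D$ is definable and locally bounded, and $D(\cdot,v)$ is conservative for $\bar{\mathcal C}(\cdot,v)$. Its expectation is the compact convex set

$$\mathcal J_F(p)=\{g:\langle g,d\rangle\le\sigma(p,d)\text{ for all }d\},\qquad\sigma(p,d)=\mathbb E\max_{g\in D(p,v)}\langle g,d\rangle.$$

A point $p\in\mathcal Y$ is *critical* if

$$0\in\overline{\operatorname{conv}}\,G(p),\qquad G(p)=\mathcal J_F(p)+N_{\mathcal Y}(p).$$

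The proof in [1] treats $G(p)$ as convex, in which case this is its condition $0\in G(p)$.

We next state the two conditions that the printed theorem omits.

**Assumption P (projections).** Almost surely, at least one of the following holds.

- (a) $\mathcal Y^k$ is convex for all large $k$.
- (b) Whenever $z^k\to z$ and $\nu^k\to\nu$ along a subsequence, with $\nu^k\in N_{\mathcal Y^k}(z^k)$, one has $\nu\in N_{\mathcal Y}(z)$. Moreover, $\operatorname{dist}(p^k,\mathcal Y^k)=O(\alpha_k)$.

Case (a) holds whenever $\mathcal P$ is convex. The first clause of (b) is [1, Assumption 7], which is used in the proof there but not listed in the theorem. The second clause says that a step has length $O(\alpha_k)$. The proof in [1] takes this for granted, even for convex sets, when it checks the bounded-velocity hypothesis of [4]. This is the clause whose necessity we leave open.

**Assumption S (Sard).** The values of $F$ at critical points contain no open interval.

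This is the weak Sard hypothesis of [4]. In [1] it rests on the assertion that expectations preserve definability. Whenever they do, Assumption S follows.

**Proposition 1.** *Under Assumptions 3 and 4, if $F$ and $\mathcal J_F$ are definable, then Assumption S holds.*

*Proof.* The critical set is definable. If Assumption S fails, (F2) gives a $C^1$ curve of critical points with $F(p(s))=s$ on some $[s_0,s_1]$, $s_0<s_1$. Applying (1) to $\operatorname{dist}(\cdot,\mathcal Y)$ and using (F3) gives $\dot p(s)\perp N_{\mathcal Y}(p(s))$ almost everywhere. Criticality then yields $\sigma(p(s),-\dot p(s))\ge0$. By Fubini's theorem and (1),

$$0\le\int_{s_0}^{s_1}\sigma(p(s),-\dot p(s))\,ds=F(p(s_0))-F(p(s_1))<0,$$

a contradiction. ∎

This covers every $v$ with finitely many values. See [5] for subanalytic data with subanalytic densities.

**Theorem 1.** *Under Assumptions 1–6 and P, the following hold with probability one for the iterates of (5).*

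1. *All limit points lie in $\mathcal Y$, and those at which $F$ equals $\liminf F(p^k)$ are critical. In particular, a subsequence converges to a critical point.*
2. *If Assumption S also holds, then $F(p^k)$ converges and every limit point is critical.*

*Proof.* See Appendix A. ∎

The argument is pathwise. If Assumption P holds only on some event, the conclusions hold almost surely on that event. It also covers every stepsize sequence in Assumption 6, whereas the proof in [1] uses $\sum\alpha_k\sqrt{(\log k)/k}<\infty$. That series diverges for $\alpha_k=1/(\sqrt k\log(k+1))$.

## VI. Special cases and extensions

Let $\tilde{\mathcal P}$ be the set of $\tilde p$-components of points of $\mathcal P$, and let $\tilde J^k$ be the corresponding block of $J^k$. The certainty equivalence scheme of [1] is

$$\tilde p^{k+1}=\Pi_{\tilde{\mathcal P}}[\tilde p^k-\alpha_k\tilde J^k],\qquad\tilde\theta^{k+1}=\theta^k.$$

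If $\mathcal P$ is the product of $\tilde{\mathcal P}$ and a set of models, then (5) eventually updates $\tilde p$ in the same way.

**Corollary 1.** *For the certainty equivalence scheme, and for (5) with a product set $\mathcal P$, Theorem 1 holds without Assumption P, with $\mathcal Y=\tilde{\mathcal P}\times\{\theta\}$.*

*Proof.* By Cauchy–Schwarz, $\|\mu^k\|^2_{(A^k)^{-1}}\le\sum_{j\le k}\sum_t\|w_t^j\|^2=O(k)$, whatever the regressors are. So (4) bounds $\theta^k$ uniformly, the trajectories are bounded, and Lemma 1 gives $\tilde\theta^k\to\theta$.

The points $\hat p^k=(\tilde p^k,\theta)$ thus satisfy $\hat p^k-p^k\to0$ and, eventually, $\hat p^{k+1}=\Pi_{\mathcal Y}[\hat p^k-\alpha_kJ^k]$. For projections onto a fixed set, P(b) is automatic by (F3). Appendix A applies with $\hat p^k$ as the iterate and the same $J^k$, $g^k$ and $\xi^k$. ∎

## VII. Counterexamples

Take $T=1$, $f(x,u,\vartheta)=\vartheta e_1$ with $\vartheta$ scalar, and

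$$\theta=\theta^0=0,\qquad w=0,\qquad R=0,\qquad\lambda=S=1.$$

There are no state constraints, and $\mathcal C$ depends only on $(p,x_0)$, so the controller plays no role. Assumptions 1 and 2 hold. For every $\delta$, we have $\Theta^k=[-\rho_k,\rho_k]$ with $\rho_k=(k+1)^{-1/2}$.

### A. Without Assumption P

Let $\mathcal P=([-1,1]\times\{0\})\cup(\{0\}\times[0,1])$, $\mathcal C=\tilde p$, $\alpha_k=1/(k+1)$ and $p^1=(0,1)$.

If $p^k=(0,\rho_{k-1})$, the point to be projected is $(-\alpha_k,\rho_{k-1})$. Since $\alpha_k<\rho_k$, it is closer to $(0,\rho_k)$ than to the horizontal segment. Hence $p^{k+1}=(0,\rho_k)\to0$. But $G(0)=\{1\}\times\mathbb R$, so the limit is not critical, although Assumptions 1–6 and S hold.

### B. Without Assumption S

**Proposition 2.** *There are instances satisfying Assumptions 1–6 and P, with semialgebraic maps, Clarke Jacobians and convex $\mathcal P$, in which suitable stepsizes and admissible choices of $J^k$ give either of the following.*

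1. *With probability at least $1/2$, some limit point is not critical.*
2. *Assumption S holds, but $(p^k)$ does not converge.*

*Proof.* See Appendix B. ∎

By Proposition 1 and Theorem 1, the first instance also shows that expectations need not preserve definability. The second shows that Theorem 1 cannot be strengthened to convergence of the whole sequence. Related examples for other subgradient schemes appear in [15], [16].

## VIII. Conclusion

Under the projection and Sard conditions, the convergence theorem of [1] follows from consistency of least squares, a first-order expansion, and one squared-distance inequality. It holds almost surely, and neither condition can be deleted. It remains open whether the step-length clause of Assumption P(b) can be removed for design sets that are neither convex nor products.

## References

[1] R. Zuliani, E. C. Balta, and J. Lygeros, "Policy optimization with differentiable MPC: Convergence analysis under uncertainty," arXiv:2601.01940, 2026.

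[2] B. Amos, I. Jimenez, J. Sacks, B. Boots, and J. Z. Kolter, "Differentiable MPC for end-to-end planning and control," *NeurIPS*, 2018.

[3] R. Zuliani, E. C. Balta, and J. Lygeros, "BP-MPC: Optimizing the closed-loop performance of MPC using backpropagation," arXiv:2312.15521, 2023.

[4] D. Davis, D. Drusvyatskiy, S. Kakade, and J. D. Lee, "Stochastic subgradient method converges on tame functions," *Found. Comput. Math.*, vol. 20, 2020.

[5] J. Bolte, T. Le, and E. Pauwels, "Subgradient sampling for nonsmooth nonconvex minimization," *SIAM J. Optim.*, vol. 33, 2023.

[6] M. Benaïm, J. Hofbauer, and S. Sorin, "Stochastic approximations and differential inclusions," *SIAM J. Control Optim.*, vol. 44, 2005.

[7] Y. M. Ermoliev and V. I. Norkin, "Stochastic generalized gradient method for solving nonconvex nonsmooth stochastic optimization problems," *Cybern. Syst. Anal.*, vol. 34, 1998.

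[8] E. A. Nurminskii, "Convergence conditions for nonlinear programming algorithms," *Cybernetics*, vol. 8, 1972.

[9] J. Bolte, A. Daniilidis, and A. Lewis, "Tame functions are semismooth," *Math. Program.*, vol. 117, 2009.

[10] D. Davis and D. Drusvyatskiy, "Conservative and semismooth derivatives are equivalent for semialgebraic maps," arXiv:2102.08484, 2021.

[11] V. I. Norkin, "Stochastic generalized-differentiable functions in the problem of nonconvex nonsmooth stochastic optimization," *Cybernetics*, vol. 22, 1986.

[12] J. Bolte and E. Pauwels, "Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning," *Math. Program.*, vol. 188, 2021.

[13] M. Coste, *An Introduction to O-minimal Geometry*, RAAG Notes, 1999.

[14] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, 1998.

[15] R. Ríos-Zertuche, "Examples of pathological dynamics of the subgradient method for Lipschitz path-differentiable functions," *Math. Oper. Res.*, vol. 47, 2022.

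[16] W. Kong, "A mini-batch counterexample to last-iterate convergence in definable optimization," arXiv:2608.19074, 2026.

[17] H. Whitney, "A function not constant on a connected set of critical points," *Duke Math. J.*, vol. 1, 1935.

[18] P. Assouad, "Plongements lipschitziens dans $\mathbb R^n$," *Bull. Soc. Math. France*, vol. 111, 1983.

[19] H. Whitney, "Analytic extensions of differentiable functions defined in closed sets," *Trans. Amer. Math. Soc.*, vol. 36, 1934.

[20] L. Breiman, "Hinging hyperplanes for regression, classification, and function approximation," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

## Appendix

### A. Proof of Theorem 1

Assumptions 1–6 and P are in force. The first lemma is a local substitute for the subgradient inequality. Its first step follows [10, Theorem 3.2].

**Lemma 2.** *$F$ is locally Lipschitz, and $\mathcal J_F$ is locally bounded with closed graph. For each $\bar p\in\mathcal Y$ and $M>0$,*

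$$F(p)-F(\bar p)\le\langle h,p-\bar p\rangle+o(\|p-\bar p\|)\tag{6}$$

*as $p\to\bar p$ in $\mathcal Y$, uniformly over $h\in G(p)$ with $\|h\|\le M$.*

*Proof.* The local bounds hold because $v$ is bounded. The graph is closed because $\sigma(\cdot,d)$ is upper semicontinuous, by Fatou's lemma.

Let $H$ be a locally Lipschitz definable function with a definable conservative Jacobian. We claim that

$$\sup_{g\in\mathcal J_H(p)}|H(p)-H(\bar p)-\langle g,p-\bar p\rangle|=o(\|p-\bar p\|).\tag{7}$$

Otherwise, (F2) gives $\epsilon>0$ and definable curves $p(r)$ and $g(r)\in\mathcal J_H(p(r))$, for small $r>0$, with $\|p(r)-\bar p\|=r$ and error at least $\epsilon r$. By monotonicity, $g(r)\to\bar g$ and $\dot p(r)\to d$ as $r\downarrow0$. By l'Hôpital's rule, $(p(r)-\bar p)/r\to d$, so $d$ is finite. Now (1) gives

$$H(p(r))-H(\bar p)=\int_0^r\langle g(s),\dot p(s)\rangle\,ds=r\langle\bar g,d\rangle+o(r)=\langle g(r),p(r)-\bar p\rangle+o(r),$$

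a contradiction.

Apply (7) to $\bar{\mathcal C}(\cdot,v)$ and $D(\cdot,v)$, and let $r\,e(r,v)$ be the largest error on the sphere $\|p-\bar p\|=r$. The function $e$ is definable, uniformly bounded for $r\le1$, and tends to zero with $r$ for each $v$. Thus $\mathbb E\,e(r,v)\to0$. For $g\in\mathcal J_F(p)$,

$$\langle g,\bar p-p\rangle\le\sigma(p,\bar p-p)\le F(\bar p)-F(p)+r\,\mathbb E\,e(r,v).$$

Finally, (7) for $\operatorname{dist}(\cdot,\mathcal Y)$ and (F3) give $\langle\nu,p-\bar p\rangle=o(r)$ for bounded $\nu\in N_{\mathcal Y}(p)$. Writing $h=g+\nu$ proves (6). ∎

The next lemma contains everything we need from the algorithm.

**Lemma 3.** *Almost surely, $p^{k+1}-p^k\to0$ and there is a bounded sequence $(h^k)$ with two properties. First, every limit point $(p,h)$ of $(p^k,h^k)$ has $p\in\mathcal Y$ and $h\in G(p)$. Second, for every $z\in\mathcal Y$,*

$$2\sum_{k=m}^{n-1}\alpha_k\langle h^k,p^k-z\rangle\le\|p^m-z\|^2-\|p^n-z\|^2+o(1)\tag{8}$$

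*as $m\to\infty$, uniformly in $n>m$.*

*Proof.* By Lemma 1 and compactness of $\mathcal P$, we have $\theta^k\to\theta$, $\operatorname{dist}(p^k,\mathcal Y)\to0$, and $\mathcal Y\subset\mathcal Y^k$ eventually. With $q^k=p^k-\alpha_kJ^k$, it follows that $\|p^{k+1}-q^k\|\le\operatorname{dist}(q^k,\mathcal Y)\to0$. So the steps vanish.

Let $\hat J^k$ be the point of $D(p^k,v^k)$ nearest to $J^k$. The vector $J^k$ is a fixed polynomial in bounded Jacobian matrices. Each matrix that comes from $f(\cdot,\cdot,\theta^k)$ is within $O(\|\theta^k-\theta\|)$ of an admissible matrix for $f(\cdot,\cdot,\theta)$, since $f$ is affine in its parameter. Hence $J^k-\hat J^k\to0$.

Put $g^k=\mathbb E[\hat J^k\mid\mathcal F_k]$ and $\xi^k=\hat J^k-g^k$. Almost surely $\langle g^k,d\rangle\le\sigma(p^k,d)$ for all rational $d$, so $g^k\in\mathcal J_F(p^k)$. The series

$$\sum\alpha_k\xi^k\qquad\text{and}\qquad\sum\alpha_k\langle\xi^k,p^k\rangle$$

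are $L^2$-bounded martingales, so they converge almost surely.

In case P(a), set $\nu^k=0$. In case P(b), set $\nu^k=(q^k-p^{k+1})/\alpha_k$, which is bounded and eventually lies in $N_{\mathcal Y^k}(p^{k+1})$. Then

$$h^k=g^k+\nu^k+(J^k-\hat J^k)$$

is bounded and has the first property.

For large $k$ and every $z\in\mathcal Y$,

$$\|p^{k+1}-z\|^2\le\|p^k-z-\alpha_k(h^k+\xi^k)\|^2.$$

This is nonexpansiveness of the projection in case (a), and an identity in case (b). Expand the square and sum from $m$ to $n-1$. The terms $\alpha_k^2\|h^k+\xi^k\|^2$ and $\alpha_k\langle\xi^k,p^k-z\rangle$ form convergent series, which gives (8). ∎

Fix an outcome for which Lemma 3 holds. The rest of the proof is deterministic.

**Lemma 4.** *Suppose $p^m\to\bar p$ along a subsequence and $\bar p$ is not critical. Then there is $\epsilon>0$ with the following property. For every small $r>0$ and all large $m$ in the subsequence, the iterates $p^m,p^{m+1},\dots$ reach $\{F<F(\bar p)-\epsilon r\}$ before they first leave the closed ball $U$ of radius $r$ about $\bar p$.*

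*Proof.* Let $\Lambda$ be the compact set of limit points of $(p^k,h^k)$. By separation, there is $d$ with $\langle h,d\rangle\le-1$ for all $h\in G(\bar p)$. Since $N_{\mathcal Y}(\bar p)$ is a cone, $\langle\nu,d\rangle\le0$ on it. By (F3), $d=\lim(z_i-\bar p)/t_i$ with $z_i\in\mathcal Y$. As $\Lambda$ is bounded, some $z=z_i$ and $c>0$ satisfy $\langle h,\bar p-z\rangle>c$ for all $(\bar p,h)\in\Lambda$.

Put $\Delta=\operatorname{diam}\mathcal P$ and $\epsilon=c/(5\Delta)$. For small $r$, compactness of $\Lambda$ and (6) give

$$\langle h,p-z\rangle>c,\qquad\langle h,p-\bar p\rangle>F(p)-F(\bar p)-\epsilon r\tag{9}$$

for all $(p,h)\in\Lambda$ with $p\in U$. These inequalities are strict, so they also hold for $(p^k,h^k)$ whenever $k$ is large and $p^k\in U$.

Let $n>m$ be the first index with $p^n\notin U$, and let $\tau=\sum_{k=m}^{n-1}\alpha_k$. This index exists by (8), the first inequality in (9), and $\sum\alpha_k=\infty$. Since the steps vanish, both $\|p^n-\bar p\|$ and $\|p^n-p^m\|$ tend to $r$. Inequality (8) at $z$ gives

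$$c\tau\le\Delta\|p^n-p^m\|+o(1)=\Delta r+o(1).$$

Suppose that, for infinitely many $m$, we have $F(p^k)\ge F(\bar p)-\epsilon r$ for all $m\le k<n$. Then $\langle h^k,p^k-\bar p\rangle>-2\epsilon r$ by (9), and inequality (8) at $\bar p$ gives

$$r^2\le4\epsilon r\tau+o(1)\le\tfrac45r^2+o(1),$$

a contradiction. ∎

*Proof of Theorem 1.* Limit points lie in $\mathcal Y$ by Lemma 3. By Lemma 4, a noncritical limit point $\bar p$ satisfies $\liminf F(p^k)<F(\bar p)$. This proves part 1.

For part 2, suppose that $\liminf F(p^k)<\beta<\beta'<\limsup F(p^k)$. By Assumption S, we can choose $\beta$ not to be a critical value. There are arbitrarily late pairs $m\le n$ with

$$F(p^{m-1})<\beta,\qquad F(p^k)\ge\beta\quad(m\le k\le n),\qquad F(p^n)>\beta'.$$

Along a subsequence, $p^m\to\bar p$. Since the steps vanish, $F(\bar p)=\beta$, so $\bar p$ is not critical. For small $r$ we have $F<\beta'$ on $U$. The iterates therefore leave $U$ by time $n$ without falling below $\beta$, contrary to Lemma 4.

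Thus $F(p^k)$ converges, and part 1 applies to every limit point. ∎

### B. Proof of Proposition 2

This construction plays no part in the proof of Theorem 1. It steers the iterates along an arc of critical points on which a function is not constant, as in Whitney's example [17].

**1) The function.** For $1/n<\beta<1$, a compact interval admits a map $\Gamma$ into $\mathbb R^n$ such that $\|\Gamma(t)-\Gamma(t')\|$ lies between two positive multiples of $|t-t'|^\beta$ [18, Section 4]. Take $n=7$, $\beta=2/13$ and $\Gamma:[-2,2]\to(-1,1)^7$.

By Whitney's extension theorem [19], a function on a compact set whose increments are uniformly $o(\|x-x'\|^6)$ has a compactly supported $C^6$ extension whose derivatives of orders 1 to 6 vanish on the set. This gives $W$ with

$$W(\Gamma(t))=t,\qquad\|\nabla W(\zeta)\|=O(\|\zeta-\Gamma(t)\|^5)\quad\text{uniformly in }t.$$

We write $W$ as an expectation by the Fourier argument of [20]. Since $(1+\|\omega\|^2)^{-2}\in L^2(\mathbb R^7)$, Plancherel and Cauchy–Schwarz give

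$$\int(1+\|\omega\|^2)|\hat W(\omega)|\,d\omega<\infty.$$

Fourier inversion expresses $W$ as a superposition of the functions $\cos(\|\omega\|\langle a,\zeta\rangle+\beta_\omega)$, with $a=\omega/\|\omega\|$ and weights proportional to $|\hat W(\omega)|$.

Let $g(t)$ be $\cos(\|\omega\|t+\beta_\omega)$ times a fixed smooth cutoff that equals one on $[-3,3]$ and is supported in $[-4,4]$. Then $g(t)=\frac12\int g''(b)|t-b|\,db$ and $\int|g''|=O(1+\|\omega\|^2)$. Normalizing the resulting finite signed measure yields a bounded random vector $x_0=(\kappa,a,b)$ with

$$W(\zeta)=\mathbb E\big[\kappa\,|\langle a,\zeta\rangle-b|\big]\qquad(\|\zeta\|<3).$$

Given $a$, the variable $b$ has a density. So at each fixed $\zeta$ the integrand is almost surely smooth, and its gradient has mean $\nabla W(\zeta)$.

**2) The instance.** Use the plant of Section VII. Let $p=(\zeta,s,\eta,\tilde\theta)\in\mathbb R^7\times\mathbb R\times\mathbb R^{14}\times\mathbb R$ and $B=[I,\,-I]$, and set

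$$\mathcal P=\Big\{(\zeta,s)\in[-1,1]^8,\ \ \eta\ge0,\ \ \big(\textstyle\sum_i\eta_i\big)^3\le\tilde\theta\le1\Big\},$$

$$\mathcal C=s\kappa|\langle a,\zeta\rangle-b|-\tfrac12s^2-\langle B\eta,\zeta\rangle+5\|\eta\|_1-6\|\eta\|_\infty.$$

Start with $\tilde\theta^1=1$, $\eta^1=e_1$ and $s^1=0$, and put $\varepsilon_k=k^{-1/6}$. The projection in (5) then sets $\tilde\theta^{k+1}=\rho_k$ and projects $\eta$ onto $\{\eta\ge0,\ \sum_i\eta_i\le\varepsilon_{k+1}\}$.

Suppose $\eta^k=\varepsilon_ke_i$. The $i$th entry of the $\eta$-block of $J^k$ lies in $[-2,0]$, and the other entries can be chosen freely in $[-4,4]$. We use two choices.

- Setting them all to zero gives $\eta^{k+1}=\varepsilon_{k+1}e_i$.
- If $\alpha_k=\varepsilon_k$, setting entry $l\ne i$ to $-4$ and the rest to zero gives $\eta^{k+1}=\varepsilon_{k+1}e_l$. Indeed, before projection, coordinate $l$ exceeds every other coordinate by at least $\varepsilon_k$.

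Thus one step of size $\varepsilon_k$ points $B\eta$ along any column of $B$, and that direction can then be held.

**3) Tracking the arc.** Let $I_j=\{j^4,\dots,(j+1)^4-1\}$, $\ell_j=j^{-1/7}$ and $t_j=2\sin\log j$. For $j\ge j_0$, let the first step in $I_j$ have size $\varepsilon_{j^4}=j^{-2/3}$, and let the others be equal with sum $j^{2/3}\ell_j$. Then $\sum_{k\in I_j}\alpha_k^2=O(j^{-4/3})$, and Assumption 6 holds. Take $\zeta^1=\Gamma(t_{j_0})$, and make the steps before $I_{j_0}$ so small that $\zeta$ moves by less than $\ell_{j_0}$.

Before projection, the increment of $\zeta$ is $\alpha_k(B\eta^k-s^k\nabla W(\zeta^k)-\xi^k)$, where the $\xi^k$ are bounded martingale differences. By Doob's inequality, some partial sum of $\alpha_k\xi^k$ over $I_j$ exceeds $\ell_j/100$ in norm with probability $O(j^{-22/21})$. For large $j_0$, with probability at least $1/2$, this happens for no $j\ge j_0$. We work on that event.

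We show by induction that $\|\zeta^{j^4}-\Gamma(t_j)\|\le2\ell_j$. Put $u=(\Gamma(t_j)-\zeta^{j^4})/\ell_j$. During $I_j$, steer along a column $e$ of $B$ with $\langle e,u\rangle\ge\|u\|/\sqrt7$. Since $\|u\|\le2$,

$$\|u-e\|^2\le5-4/\sqrt7<1.9^2.$$

While $\zeta^k$ is within $4\ell_j$ of $\Gamma(t_j)$, its projection is inactive and $\nabla W(\zeta^k)=O(j^{-5/7})=o(j^{-2/3})$. The gradient terms therefore contribute $o(\ell_j)$ over the block. The terms $\alpha_kB\eta^k$ sum to $\ell_j(e+o(1))$, and their partial sums have norm at most $\ell_j(1+o(1))$.

These estimates are uniform. For large $j_0$, $\zeta^k$ thus stays within $4\ell_j$ of $\Gamma(t_j)$ throughout $I_j$ and ends within $(1.91+o(1))\ell_j$ of it. Since $\|\Gamma(t_{j+1})-\Gamma(t_j)\|=O(j^{-2/13})=o(\ell_j)$, the induction closes. In particular, $W(\zeta^k)=t_j+o(1)$ for $k\in I_j$.

**4) The limit points.** At a critical point, $0\in W(\zeta)-s+N_{[-1,1]}(s)$. Hence $s=1$ if $W(\zeta)=-2$, $s=-1$ if $W(\zeta)=2$, and $W(\zeta)=s$ if $|s|<1$.

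Suppose all limit points are critical. During each late stretch in which $t_j$ increases from $-2+o(1)$ to $2+o(1)$, the variable $s^k$ moves from $1+o(1)$ to $-1+o(1)$ with vanishing steps. It passes $1/2$ and later $-1/2$, up to $o(1)$. At these times $W(\zeta^k)$ equals $1/2+o(1)$ and then $-1/2+o(1)$. This contradicts the increase of $t_j$ and proves part 1.

For part 2, replace $x_0$ by the constant $(\kappa,a,b)=(0,0,1)$. Then $F$ and $\mathcal J_F$ are semialgebraic, so Assumption S holds by Proposition 1. Step 3 applies without the noise and gradient terms. Thus $\zeta^k$ follows $\Gamma(t_j)$ and does not converge. ∎
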